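\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kv}{K_{\mathrm{var}}}
\newcommand{\Kc}{K_{\mathrm{con}}}

\begin{document}

\title{At Fixed Accuracy, the Largest Gain From a Time-Varying Consensus Step-Size in $[0,1]$ Over Markovian Switching Networks Is $\Theta(N)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yi and Li gave the distributed subgradient method a second step-size $\alpha_k$, acting on the consensus term, in order to deal with Markovian switching networks. We determine how much this step-size can gain. Consider $N$ agents, doubly stochastic weights, Lipschitz convex objectives, step-sizes $\alpha_k\in[0,1]$, and a root-mean-square accuracy $\epsilon\le 0.01$. We prove that no schedule saves more than a factor $O(N/\epsilon^2)$ in iterations over the best constant $\alpha$. For every $N\ge18$ divisible by $6$, we construct an undirected network of degree five on which every constant $\alpha$ needs $\Omega(N^3)$ iterations, whatever the gradient step-sizes, while a periodic schedule needs $O(N^2/\epsilon^2)$. At fixed accuracy the largest gain is therefore of order exactly $N$. The limit on the gain follows from an inequality for products of doubly stochastic matrices that involves neither the number of factors nor the smallest weight. If the weights are symmetric positive semidefinite and the chain is reversible with nonnegative spectrum, the gain at fixed accuracy is only $O(\log(N/\pi_{\min}))$, where $\pi_{\min}$ is the least stationary probability.
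\end{abstract}

\section{Introduction}

The distributed subgradient method \cite{NO} lets a network of agents minimize a sum of private convex functions. Each agent averages its estimate with those of its neighbors and takes a local subgradient step. Because links are unreliable, the method has been analyzed under several random communication models, including independent link failures \cite{LO} and temporally dependent graphs \cite{AT}.

Yi and Li \cite{YL} treated weight-balanced digraphs that switch according to a finite Markov chain. Their one change to the method is a step-size $\alpha_k$ on the consensus term. They proved almost sure convergence for power-law step-sizes and left the mean-square rate as future work. A consensus step-size has a clear purpose when messages are noisy, since it damps the noise \cite{SN,RTM}. In \cite{YL}, however, messages are exact. Moreover, the bound $c_0\exp(-c_1\sum_k\alpha_k)$ on the state transfer matrix in \cite[Lemma 1]{YL} deteriorates as $\alpha_k$ decreases. One might conclude that the additional step-size can only cost time. This raises two questions. Can it make the method substantially faster, and by how much at most?

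Several earlier works bear on these questions. Mangoubi et al.\ \cite{MMLM} showed by examples that $1/2$ need not be the best constant weight for periodic gossip, and under-relaxation is known to help Kaczmarz's method for some orderings \cite{Nat}. Peres and Winkler \cite{PW} proved that skipping updates cannot speed up a monotone spin system started from an extremal state. Holroyd \cite{Hol} showed that the analogous statement fails for lazy transpositions on four points. Step-size schedules accelerate centralized gradient descent by means of long steps \cite{AP}, and accelerated schemes have been designed for slowly varying networks \cite{DNY}. For general switching, Nedi\'c et al.\ \cite{NOOT} proved that the variance falls by a fraction $\eta/(2N^2)$ in each connected window, where $\eta$ bounds the diagonal and the other positive weights from below. Related estimates appear in \cite{TN,Cha}. These are worst-case estimates over switching sequences, and they do not compare two step-size rules on the same sequence. To our knowledge, the largest possible ratio in such a comparison has not been determined.

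We answer both questions for step-sizes $\alpha_k\in[0,1]$ and a fixed accuracy. No schedule beats the best constant step-size by more than a factor of order $N$, and there are undirected Markovian networks on which this factor is attained. On a second network, the power-law step-sizes of \cite{YL}, with exponents below $1$ and suitable leading constants, gain a factor of order $N$ over the classical choice $\alpha_k\equiv1$. Both examples rely on the irreversibility of the chain. With positive semidefinite weights, independent switching allows only a logarithmic gain, as does any reversible chain with nonnegative spectrum.

Section II sets up the problem, and Section III states the algorithm and the results. Section IV contains the proofs and the example, and Section V concludes. The key matrix inequality is proved in the Appendix.

{\it Notations}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\otimes$ is the Kronecker product. We write $\one$ for an all-ones vector and $\one^\perp$ for its orthogonal complement. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. A doubly stochastic matrix is a nonnegative matrix whose rows and columns sum to one. It preserves $\one^\perp$ and does not increase $\|\cdot\|$ or $\|\cdot\|_1$. The indicator of a statement $S$ is $1_{S}$.

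\section{Problem Formulation}

The agents $1,\dots,N$, with $N\ge2$, wish to solve
\begin{equation}\label{pro}
\min_{x\in\R^n} f(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where only agent $i$ knows $f_i$. The dimension $n$ is arbitrary, and $f^*$ denotes the optimal value. We use the assumptions of \cite{YL}, with a normalization that makes iteration counts meaningful.

\begin{assum}\label{as1}
Each $f_i$ is convex and $l_i$-Lipschitz, with $\frac1N\sum_i l_i^2\le1$. Problem \eqref{pro} has a solution $x^*$ with $\|x^*\|\le1$.
\end{assum}

A \emph{network} consists of weight matrices $A_1,\dots,A_m\in\R^{N\times N}$ and a homogeneous Markov chain $\theta(k)$ on $\{1,\dots,m\}$ with transition matrix $P=[p_{ij}]$. We put $L_j=I-A_j$, $A(k)=[a_{ij}(k)]=A_{\theta(k)}$ and $L(k)=L_{\theta(k)}$. Expectation given $\theta(0)=j$ is written $\E_j$.

\begin{assum}\label{as2}
The matrices $A_j$ are doubly stochastic, the union of their graphs is strongly connected, and the chain is irreducible.
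\end{assum}

\section{Distributed Algorithm and Main Results}

We study the iteration of \cite{YL}, together with an output rule that covers the last iterate and all weighted averages.

\begin{algorithm}[htbp]
\caption{Consensus subgradient algorithm of \cite{YL}, with output}\label{alg}
{\it Initialize:} $x_i(0)=0$ for every agent $i$.

{\it Iterate:} for $k=0,\dots,K-1$, with $d_i(k)\in\partial f_i(x_i(k))$,
\begin{equation}\label{update}
x_i(k+1)=x_i(k)+\alpha_k\sum_{j=1}^Na_{ij}(k)\big(x_j(k)-x_i(k)\big)-\beta_kd_i(k).
\end{equation}
{\it Output:} $\hat x_i=\sum_{k=0}^K\lambda_kx_i(k)$.
\end{algorithm}

A \emph{tuning} of length $K\ge1$ is a deterministic choice of $\alpha_k\in[0,1]$, $\beta_k\ge0$ and $\lambda_k\ge0$ with $\sum_k\lambda_k=1$. It may use full knowledge of $A_1,\dots,A_m$ and $P$. The range $[0,1]$ guarantees that the consensus step is a convex combination. The \emph{error} of a tuning is the supremum of
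\begin{equation}\label{err}
\Big(\E_j\,\frac1N\sum_{i=1}^N\big(f(\hat x_i)-f^*\big)^2\Big)^{1/2}
\end{equation}
over initial states $j$, problems satisfying Assumption \ref{as1}, and nonanticipating choices of subgradients. Let $\Kv(\epsilon)$ be the least length of a tuning with error at most $\epsilon$. Let $\Kc(\epsilon)$ be the same quantity when $\alpha_k$ must be constant in $k$, with $\beta_k$ and $\lambda_k$ still free. The \emph{gain} of a network is $\Kc(\epsilon)/\Kv(\epsilon)$.

For a schedule $\alpha=(\alpha_k)$, define the state transfer matrix
\[
\Phi_\alpha(k,s)=\big(I-\alpha_{k-1}L(k-1)\big)\cdots\big(I-\alpha_sL(s)\big),\qquad \Phi_\alpha(s,s)=I .
\]
We write $\Phi_{1/2}$ when $\alpha_k\equiv1/2$. The \emph{consensus time} $\tau$ of the network is the least $t$ such that $\E_j\|\Phi_{1/2}(t,0)x\|^2\le\|x\|^2/4$ for all $j$ and all $x\in\one^\perp$. Finally, put
\[
y(k)=\frac1N\sum_{i=1}^Nx_i(k),\qquad \rho_k=\Big(\E\,\frac1N\sum_{i=1}^N\|x_i(k)-y(k)\|^2\Big)^{1/2}.
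\]

The first theorem holds on every sample path. It says that a vector which loses little energy under the step-size $1/2$ cannot be moved far by any schedule.

\begin{thm}[Pathwise comparison]\label{thm1}
Let $A(0),\dots,A(T-1)$ be doubly stochastic and let $\alpha_k\in[0,1]$. For all $x\in\R^N$ and $0\le s\le k\le T$,
\[
\|\Phi_\alpha(k,s)x-x\|\le37\sqrt{N\big(\|x\|^2-\|\Phi_{1/2}(T,0)x\|^2\big)} .
\]
\end{thm}

\begin{thm}[Lower bound for all tunings]\label{thm2}
Under Assumption \ref{as2}, $\tau$ is finite, and for $0<\epsilon\le0.01$,
\[
\frac{\tau}{3500N}\le\Kv(\epsilon)\le\Kc(\epsilon)\le\frac{20\tau}{\epsilon^2}.
\]
In particular, the gain is at most $7\cdot10^4N/\epsilon^2$.
\end{thm}

\begin{rem}
If some schedule halves $\|x\|$ in a window, then by Theorem \ref{thm1} the step-size $1/2$ removes a fraction $1/(5476N)$ of $\|x\|^2$ in that window. Connectivity alone gives only the order $\eta/N^2$ of \cite{NOOT}.
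\end{rem}

\begin{thm}[The factor $N$ is attained]\label{thm3}
Let $N=6M$ with $M\ge3$, and let $0<\epsilon\le0.01$. There are two networks satisfying Assumption \ref{as2} with the properties below. Each has $M$ symmetric positive semidefinite weight matrices, five neighbors per agent, and an aperiodic chain with uniform stationary distribution.

1) On the first network,
\[
\Kc(\epsilon)\ge\frac{M^3}{480},\qquad \Kv(\epsilon)\le\frac{2720M^2}{\epsilon^2},
\]
so the gain is at least $10^{-7}\epsilon^2N$. The bound on $\Kv$ is achieved by a periodic schedule $\alpha^*$ that takes two values and does not depend on $\epsilon$.

2) On the first network, let $\beta_k=a_2(k+1)^{-\delta_2}$ with $a_2>0$ and $0\le\delta_2\le1$. For each constant $\alpha\in[0,1]$, some problem satisfying Assumption \ref{as1} has $\liminf_k\rho_k/\beta_k\ge M^3/120$. With $\alpha^*$, every such problem has $\limsup_k\rho_k/\beta_k\le408M^2$.

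3) On the second network, every tuning with a constant $\alpha\in[1/2,1]$ and error at most $\epsilon$ has length at least $M^2/240$. For any $0<\delta_1<\delta_2<1$, there are $a_1,a_2\in(0,1]$, depending on $M$, such that the step-sizes
\begin{equation}\label{power}
\alpha_k=a_1(k+1)^{-\delta_1},\qquad\beta_k=a_2(k+1)^{-\delta_2},
\end{equation}
with the $\beta_k$-weighted average as output, reach error $\epsilon$ within $C(\epsilon,\delta_1,\delta_2)M$ iterations.
\end{thm}

\begin{rem}
Theorems \ref{thm2} and \ref{thm3} show that, for fixed $\epsilon\le0.01$, the largest gain over networks with at most $N$ agents is $\Theta(N)$. We do not claim that the powers of $\epsilon$ or the constants are optimal. The factor $N$ in Theorem \ref{thm1} cannot be replaced by $o(N)$, since the proof of Theorem \ref{thm2} would then contradict Theorem \ref{thm3}. Part 2) shows that the advantage in the consensus error persists as $k\to\infty$. Part 3) covers the exponents $(0.3,0.9)$ used in the simulation of \cite{YL}.
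\end{rem}

\begin{thm}[Small gain under reversible switching]\label{thm4}
Suppose that Assumption \ref{as2} holds, that every $A_j$ is symmetric positive semidefinite, and that $P$ is reversible with nonnegative eigenvalues. Let $\pi_{\min}$ be the least stationary probability. Then, for $0<\epsilon\le0.01$, the gain is at most $1800\,\epsilon^{-2}\ln(32N/\pi_{\min})$.
\end{thm}

The condition on $P$ holds for independent and identically distributed switching. Thus, if the graphs of Theorem \ref{thm3} are drawn independently with the same frequencies, the gain at fixed accuracy is $O(\log N)$.

\section{The Proof of Main Results}

Stack the states and subgradients into $X(k),d(k)\in\R^{nN}$. Then $\|d(k)\|\le\sqrt N$, and \eqref{update} gives
\begin{equation}\label{voc}
X(k)=(\Phi_\alpha(k,s)\otimes I_n)X(s)-\sum_{t=s}^{k-1}\beta_t(\Phi_\alpha(k,t+1)\otimes I_n)d(t).
\end{equation}
We say that $\alpha$ \emph{contracts $[s,k]$ by $c$} if
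\[
\E\big[\|\Phi_\alpha(k,s)x\|^2\mid\theta(s)=j\big]\le c^2\|x\|^2\quad\text{for all $j$ and all }x\in\one^\perp .
\]
This always holds with $c=1$. By the Markov property, the factors of consecutive intervals multiply.

The main tool is the following lemma, which is proved in the Appendix.

\begin{lem}\label{key}
Let $W_k$ and $B_k$, $0\le k<T$, be doubly stochastic $N\times N$ matrices with $B_k\le\Lambda W_k$ entrywise. Put $W=W_{T-1}\cdots W_0$ and $B=B_{T-1}\cdots B_0$. Then for all $x\in\R^N$,
\[
\|Bx-Wx\|\le13\sqrt{\Lambda N\big(\|x\|^2-\|Wx\|^2\big)} .
\]
\end{lem}

We need three more lemmas. The first is the usual estimate for the distributed subgradient method \cite{NO}, in mean-square form.

\begin{lem}\label{up}
Let Assumptions \ref{as1} and \ref{as2} hold.

(i) If $\lambda_k=\beta_k/\sum_{t<K}\beta_t$ for $k<K$, then \eqref{err} is at most
\[
\frac{1+\sum_{k<K}\beta_k(\beta_k+6\rho_k)}{2\sum_{k<K}\beta_k}.
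\]

(ii) If $\alpha$ contracts $[s,k]$ by $c$, then $\rho_k\le c\rho_s+\sum_{t=s}^{k-1}\beta_t$.

(iii) If $\alpha$ contracts every interval $[qt,(q+1)t]$, $q=0,1,\dots$, by $1/2$, and $0<\epsilon\le1$, then some tuning with schedule $\alpha$ has error at most $\epsilon$ and length at most $20t/\epsilon^2$.
\end{lem}

\textbf{Proof:} (i) Put $e_k=(\frac1N\sum_i\|x_i(k)-y(k)\|^2)^{1/2}$. We have $y(k+1)=y(k)-\frac{\beta_k}{N}\sum_id_i(k)$ and
\[
d_i(k)^T(y(k)-x^*)\ge f_i(y(k))-f_i(x^*)-2l_i\|x_i(k)-y(k)\|.
\]
Hence
\[
\|y(k+1)-x^*\|^2\le\|y(k)-x^*\|^2-2\beta_k\big(f(y(k))-f^*\big)+4\beta_ke_k+\beta_k^2 .
\]
Summing gives $2\sum_k\beta_k(f(y(k))-f^*)\le1+\sum_k\beta_k(\beta_k+4e_k)$. Since $f$ is convex and $1$-Lipschitz,
\[
0\le f(\hat x_i)-f^*\le\sum_k\lambda_k\big(f(y(k))-f^*+\|x_i(k)-y(k)\|\big).
\]
Minkowski's inequality gives (i).

(ii) Project \eqref{voc} onto $\one^\perp\otimes\R^n$. Condition the first term on $\theta(0),\dots,\theta(s)$, apply the hypothesis in each of the $n$ coordinates, and use Minkowski's inequality.

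(iii) Take $\beta_k\equiv\beta$. By (ii) and $\rho_0=0$, we have $\rho_{qt}\le2t\beta$ for all $q$, and so $\rho_k\le3t\beta$ for all $k$. By (i), the error is at most $1/(2K\beta)+19t\beta/2$. Choose $K=\lceil19t/\epsilon^2\rceil$ and $\beta=(19tK)^{-1/2}$. \hfill$\Box$

The next lemma turns a slowly decaying vector into a hard optimization problem.

\begin{lem}\label{low}
Fix a tuning of length $K$. Suppose that, for some distribution of $\theta(0)$, there is a vector $g\in\one^\perp$ depending only on $\theta(0)$ such that $\E\|g\|^2=1$ and
\[
\E\big[g^T\Phi_\alpha(k,s)g\big]\ge1/4\qquad\text{for all }0\le s\le k\le K .
\]
Then the error of the tuning is at least $1/81$, which exceeds $0.01$.
\end{lem}

\textbf{Proof:} Let $n=1$ and $b=\sum_k\lambda_k\sum_{s<k}\beta_s$. If $f_i(x)=|x-1|$ for all $i$, then $x_i(k)\le\sum_{s<k}\beta_s$. So $\hat x_i\le b$, and the error is at least $1-b$.

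Next put $H=\sum_k\lambda_k\sum_{s<k}\beta_s\Phi_\alpha(k,s+1)$. By hypothesis, $\E[g^THg-\frac b4\|g\|^2]\ge0$. Hence there is a state $j$ whose vector $g$ is nonzero and satisfies $\E_j[g^THg]\ge\frac b4\|g\|^2$. Start the chain at $j$, rescale this vector so that $\|g\|^2=N$, and take
\[
f_i(x)=-0.9\,g_ix+0.1\,|x| .
\]
Assumption \ref{as1} holds, and $f(x)=0.1|x|$. We have $\|d(s)+0.9g\|\le0.1\sqrt N$. By \eqref{voc}, the stacked output $\hat X$ satisfies
\[
\tfrac1N\,\E_j[g^T\hat X]\ge(0.9/4-0.1)\,b=b/8 .
\]
By the Cauchy--Schwarz inequality, \eqref{err} is at least $b/80$. Finally, $\max\{1-b,b/80\}\ge1/81$. \hfill$\Box$

The last lemma collects two elementary estimates for symmetric factors. Part (i) is the argument behind the noncommutative union bound \cite{Sen}.

\begin{lem}\label{sym}
Let $z_{t+1}=(I-H_t)z_t$ for $0\le t<T$, where the $H_t$ are symmetric and $0\preceq H_t\preceq I$. Put $S=\sum_tz_0^TH_tz_0$. Then:

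(i) $\|z_T-z_0\|^2\le S$.

(ii) If $\sum_t\|H_t\|\le1$, then $\|z_0\|^2-\|z_T\|^2\ge S/4$.
\end{lem}

\textbf{Proof:} (i) Since $H_t^2\preceq H_t$,
\[
\|z_{t+1}-z_0\|^2-\|z_t-z_0\|^2\le2z_0^TH_tz_t-z_t^TH_tz_t\le z_0^TH_tz_0 .
\]
(ii) Put $D=\|z_0\|^2-\|z_T\|^2$. Then $D\ge\sum_t\|H_t^{1/2}z_t\|^2$, and so $\|z_t-z_0\|\le\sum_s\|H_s\|^{1/2}\|H_s^{1/2}z_s\|\le\sqrt D$. Writing $z_0=z_t+(z_0-z_t)$, we get $\sqrt S\le\sqrt D+(D\sum_t\|H_t\|)^{1/2}\le2\sqrt D$. \hfill$\Box$

\vskip 3mm
{\bf Proof of Theorem \ref{thm1}:}
Let $W_t=(I+A(t))/2$. For $a\in[0,1]$, the matrix $I-aL(t)=(1-a)I+aA(t)$ is doubly stochastic and entrywise at most $2W_t$. Apply Lemma \ref{key} with $\Lambda=2$ twice. First take $B_t=I-\alpha_tL(t)$ for $s\le t<k$ and $B_t=I$ for the other $t$. Then take $B_t=I$ for all $t$. The triangle inequality gives the claim, since $26\sqrt2<37$. \hfill$\Box$

\vskip 3mm
{\bf Proof of Theorem \ref{thm2}:}
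By strict convexity of the norm, $\|(I+A_j)x/2\|=\|x\|$ only if $A_jx=x$. From every initial state, some path of positive probability visits all states within $m^2$ steps. If $\Phi_{1/2}$ preserves $\|x\|$ along this path, then $A_jx=x$ for all $j$, and strong connectivity forces $x\in\R\one$. By compactness, the step-size $1/2$ contracts $[0,m^2]$ by a factor less than one. So $\tau<\infty$, and Lemma \ref{up}(iii) gives $\Kc(\epsilon)\le20\tau/\epsilon^2$. The inequality $\Kv\le\Kc$ holds by definition.

Now take a tuning of length $K$ and error at most $\epsilon$. Fix a state $j$ and a unit vector $x\in\one^\perp$, and put $D=1-\E_j\|\Phi_{1/2}(K,0)x\|^2$. Theorem \ref{thm1} and Jensen's inequality give
\[
\E_j\big[x^T\Phi_\alpha(k,s)x\big]\ge1-37\sqrt{ND},\qquad0\le s\le k\le K .
\]
If $D\le1/(2500N)$, the right side is at least $0.26$, which contradicts Lemma \ref{low}. Hence $D>1/(2500N)$ for all $j$ and $x$. Over $3500N$ consecutive intervals of length $K$, the step-size $1/2$ therefore multiplies the mean-square norm by at most $e^{-1.4}<1/4$. This proves $\tau\le3500NK$. \hfill$\Box$

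\vskip 3mm
{\bf Proof of Theorem \ref{thm4}:}
Let $\pi$ be the stationary distribution. Consider the functions $u:\{1,\dots,m\}\to\one^\perp$, with inner product $\langle u,u'\rangle=\sum_j\pi_ju(j)^Tu'(j)$. The operators
\[
(\mathsf Pu)(j)=\sum_{i}p_{ji}u(i),\qquad(\mathsf Lu)(j)=L_ju(j)
\]
are self-adjoint and lie between $0$ and $I$. Let $\mu$ be the least eigenvalue of $I-\mathsf P+\mathsf L$, with unit eigenvector $u$. A function in the kernel would be constant in $j$ and annihilated by every $L_j$, hence zero. So $0<\mu\le2$.

We first bound $\Kv$ from below. Let $\theta(0)\sim\pi$ and $0\le s\le k\le K$. By the Markov property and Lemma \ref{sym}(i),
\[
\E\big[u(\theta(k))^T\Phi_\alpha(k,s)u(\theta(s))\big]
=\big\langle u,(I-\alpha_s\mathsf L)\mathsf P\cdots(I-\alpha_{k-1}\mathsf L)\mathsf Pu\big\rangle\ge1-\sqrt{K\mu}.
\]
Put $g=u(\theta(0))$. For $t\le K$ we have $\E\|u(\theta(t))-g\|^2=2\langle u,(I-\mathsf P^t)u\rangle\le2K\mu$. Hence
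\[
\E\big[g^T\Phi_\alpha(k,s)g\big]\ge1-(1+2\sqrt2)\sqrt{K\mu},
\]
which exceeds $1/4$ when $K\mu\le1/30$. Lemma \ref{low} gives $\Kv(\epsilon)\ge1/(30\mu)$.

We next bound $\tau$ from above. Put $\mathsf W=I-\mathsf L/2$, so that $I/2\preceq\mathsf W\preceq I$. Averaging the inequalities $\mathsf P\preceq I$ and $\mathsf P\preceq I+\mathsf L-\mu I$, we obtain
\[
0\preceq\mathsf W^{1/2}\mathsf P\mathsf W^{1/2}\preceq I-\mathsf L^2/4-\mu\mathsf W/2\preceq(1-\mu/4)I .
\]
Let $G_t(j)=\E_j[\Phi_{1/2}(t,0)^T\Phi_{1/2}(t,0)]$, regarded as a matrix on $\one^\perp$. Let the operators act on such matrix-valued functions column by column, and put $\tilde G_t=\mathsf W^{-1/2}G_t$. Conditioning on $\theta(1)$ gives
\[
\tilde G_{t+1}(j)=\big(\mathsf W^{1/2}\mathsf P\mathsf W^{1/2}\tilde G_t\big)(j)\,(I-L_j/2).
\]
With $\|\cdot\|_F$ the Frobenius norm, the quantity $(\sum_j\pi_j\|\tilde G_t(j)\|_F^2)^{1/2}$ is thus at most $\sqrt{2N}(1-\mu/4)^t$. So $\|G_t(j)\|\le\sqrt{2N/\pi_{\min}}\,e^{-\mu t/4}$, and
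\[
\tau\le\big\lceil2\mu^{-1}\ln(32N/\pi_{\min})\big\rceil\le3\mu^{-1}\ln(32N/\pi_{\min}).
\]
The theorem follows from $\Kc(\epsilon)\le20\tau/\epsilon^2$. \hfill$\Box$

\subsection{Example}

\begin{exa}
The agents are the triples $(c,v,j)\in\{1,2\}\times\{-1,0,1\}\times\mathbb Z_M$. The chain lives on $\mathbb Z_M$. It moves from $\theta$ to $\theta+1$ with probability $p$ and otherwise stays at $\theta$. In state $\theta$, agent $(c,v,j)$ has \emph{position} $j+v\theta\in\mathbb Z_M$.

Let $\Pi_\theta$ be the $3M\times3M$ matrix whose entry at $(v,j),(v',j')$ is $1/3$ if $j+v\theta=j'+v'\theta$, and $0$ otherwise. It is an orthogonal projection. For $0<w\le1$, put
\[
A_\theta=C_w\otimes\Pi_\theta,\qquad C_w=\begin{pmatrix}1-w/2&w/2\\w/2&1-w/2\end{pmatrix}.
\]
Each $A_\theta$ is symmetric, positive semidefinite and doubly stochastic. It links each agent to the five others at its position. With $h=2M/p$, the two networks are
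\[
\text{(I)}\quad p=1/M,\ \ h=2M^2,\ \ w=1/h;\qquad\qquad\text{(II)}\quad p=1/2,\ \ h=4M,\ \ w=1 .
\]
\end{exa}

One may picture two copies of three circular belts with velocities $-1,0,1$. Under strong averaging, information changes belts so often that it only diffuses around the circle. Under weak averaging, it rides one belt for a whole turn. In network (I), however, the two copies are so loosely joined that equalizing them calls for strong averaging. No single step-size meets both needs.

\vskip 3mm
{\bf Proof of Theorem \ref{thm3}:}
Let $V=\R^2\otimes\one_{3M}^\perp$ and $\sigma=N^{-1/2}(1,-1)^T\otimes\one_{3M}$. Then $\one_N^\perp=V\oplus\R\sigma$ is an orthogonal decomposition, every $A_\theta$ preserves $V$, and $L_\theta\sigma=w\sigma$. We begin with two estimates valid for both networks.

{\it Small step-sizes.} For $v=\pm1$, the pairs $(0,j)$ and $(v,j')$ share a position in exactly one state. Hence the union graph is connected. Moreover, $I-\frac1M\sum_\theta\Pi_\theta$ dominates $1/(3M)$ times the Laplacian of the complete bipartite graph with parts of sizes $M$ and $2M$. The least nonzero eigenvalue of that Laplacian is $M$. Since $0\preceq C_w\preceq I$, it follows that
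\begin{equation}\label{gap}
\frac1M\sum_\theta x^TL_\theta x\ge\frac13\|x\|^2,\qquad x\in V .
\end{equation}
Let $n_\theta$ be the expected number of visits to $\theta$ in $h$ consecutive steps, from any initial state. Then $pn_\theta$ is the expected number of moves from $\theta$ to $\theta+1$. On every path, the numbers of these moves for different $\theta$ differ by at most one. So $n_\theta\ge h/M-1/p=h/(2M)$. Suppose that $\gamma/h\le\alpha_k\le1/h$ for $s\le k<s+h$. Then Lemma \ref{sym}(ii) and \eqref{gap} give
\begin{equation}\label{contr}
\E\big[\|\Phi_\alpha(s+h,s)x\|^2\mid\theta(s)\big]\le(1-\gamma/24)\|x\|^2,\qquad x\in V .
\end{equation}
In network (II) we have $L_\theta\sigma=\sigma$, so \eqref{gap} and \eqref{contr} hold on all of $\one^\perp$.

{\it Constant step-sizes $\alpha\in[p,1]$.} Let $g\in\one^\perp$ be the unit vector with entries $M^{-1/2}1_{v=0}\cos(2\pi j/M)$. Put $\omega=e^{2\pi\mathrm i/M}$, and apply $\Phi_\alpha(k,s)$ to the complex vector with entries $1_{v=0}\,\omega^j$. By induction on $k$, the result has entries $\omega^{j+v\theta(k)}\zeta_v(k)$, where $\zeta(s)=e_0$ is the coordinate vector of $v=0$ in $\mathbb C^3$ and
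\[
\zeta_v(k+1)=\omega^{-v\xi_k}\big(Q\zeta(k)\big)_v,\qquad Q=(1-\alpha)I_3+\frac\alpha3\one\one^T .
\]
Here the increments $\xi_k=\theta(k+1)-\theta(k)$ are independent Bernoulli($p$) variables. Since $M\ge3$, taking real parts gives $g^T\Phi_\alpha(k,s)g=\operatorname{Re}\zeta_0(k)$. Therefore, for every $s$ and every initial state,
\begin{equation}\label{rt}
r(t):=\E\big[g^T\Phi_\alpha(s+t,s)g\big]=\operatorname{Re}\,e_0^T(\Delta Q)^te_0,\qquad\Delta=\operatorname{diag}(1-p+p\omega^{-v})_{v=-1,0,1}.
\end{equation}
Let $(v_k)$ be the Markov chain with transition matrix $Q$ and $v_0=0$, independent of $(\xi_k)$. Expanding the matrix power gives
\[
r(t)=\E\big[1_{v_t=0}\cos(2\pi Y_t/M)\big],\qquad Y_t=\sum_{k=1}^tv_k\xi_k .
\]
We have $\PP(v_t=0)\ge1/3$ and $0\le\E[v_kv_l]\le\frac23(1-\alpha)^{|k-l|}$. Thus $\E Y_t^2\le\frac23t(p+2p^2/\alpha)\le2pt$. Using $\cos u\ge1-u^2/2$, we conclude that
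\begin{equation}\label{slow}
r(t)\ge\frac13-\frac{4\pi^2pt}{M^2}\ge\frac14\qquad\text{for }t\le\frac{M^2}{480p}.
\end{equation}

1) Consider network (I) and a tuning with constant $\alpha$ and length $K\le M^3/480$. If $\alpha\ge p$, then Lemma \ref{low} applies to $g$, by \eqref{slow}. If $\alpha<p$, it applies to $\sigma$, because
\[
\sigma^T\Phi_\alpha(k,s)\sigma=(1-\alpha w)^{k-s}\ge1-K/(2M^3)\ge1/4 .
\]
Hence $\Kc(\epsilon)\ge M^3/480$.

Let $\alpha^*$ equal $1$ for $h$ steps, then $1/h$ for $h$ steps, and repeat. The first half of a period multiplies the squared norm of the $\sigma$-component by $(1-1/h)^{2h}\le e^{-2}$. By \eqref{contr}, the second half multiplies the mean-square norm of the $V$-component by at most $23/24$. Neither norm ever increases. Since $(23/24)^{34}<1/4$, the schedule $\alpha^*$ contracts consecutive intervals of length $t^*=68h=136M^2$ by $1/2$. Lemma \ref{up}(iii) gives $\Kv(\epsilon)\le2720M^2/\epsilon^2$.

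2) For $\alpha^*$, Lemma \ref{up}(ii) gives $\rho_{(q+1)t^*}\le\rho_{qt^*}/2+t^*\beta_{qt^*}$. It also gives $\rho_k\le\rho_{qt^*}+t^*\beta_{qt^*}$ for $qt^*\le k\le(q+1)t^*$. Since $\beta_{k+t^*}/\beta_k\to1$, we get $\limsup_k\rho_k/\beta_k\le3t^*=408M^2$.

For a constant $\alpha<p$, take $n=1$ and $f_i(x)=-\sqrt N\sigma_ix$. Then $y(k)=0$, and \eqref{voc} gives
\[
\rho_k/\beta_k\ge\sum_{t<k}(1-pw)^t\longrightarrow2M^3 .
\]
For a constant $\alpha\ge p$, take $f_i(x)=-\sqrt Ng_ix$. Then
\[
\rho_k\ge N^{-1/2}\,\E[g^TX(k)]=\sum_{t<k}\beta_{k-1-t}\,r(t).
\]
The entrywise modulus of $\Delta Q$ is a positive matrix whose row sums are at most one, two of them strictly. So $\Delta Q$ has spectral radius less than one, and $r(t)$ decays geometrically. Also $\beta_{k-1-t}/\beta_k\le t+2$. By dominated convergence and \eqref{rt},
\[
\liminf_k\rho_k/\beta_k\ge\sum_{t\ge0}r(t)=\operatorname{Re}z_0,\qquad\text{where }z=\Delta Qz+e_0 .
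\]
Let $z_{\rm av}$ be the mean of $z_{-1},z_0,z_1$, and put $\eta_v=p(1-\omega^{-v})$. The three equations read
\[
z_0-z_{\rm av}=\frac1\alpha,\qquad z_{\rm av}-z_v=\frac{z_{\rm av}\,\eta_v}{\alpha+(1-\alpha)\eta_v}\quad(v=\pm1).
\]
The deviations from the mean sum to zero, and $\eta_{-1}$ is the conjugate of $\eta_1$. Hence
\[
\frac1\alpha=2z_{\rm av}\,\frac{\alpha\operatorname{Re}\eta_1+(1-\alpha)|\eta_1|^2}{|\alpha+(1-\alpha)\eta_1|^2}.
\]
We have $0<\operatorname{Re}\eta_1\le2\pi^2p/M^2$ and $|\eta_1|\le2\pi p/M$, and the denominator is at least $\alpha^2$. So $z_{\rm av}$ and $z_0$ are real, and
\[
z_0\ge z_{\rm av}\ge\frac1{2(\operatorname{Re}\eta_1+|\eta_1|^2/\alpha)}\ge\frac{M^2}{12\pi^2p}\ge\frac{M^3}{120}.
\]

3) Consider network (II). The lower bound follows from Lemma \ref{low} and \eqref{slow} with $p=1/2$.

In \eqref{power}, take $a_1=h^{\delta_1-1}$ and $a_2=h^{\delta_2-1}$. Call $\{qh,\dots,(q+1)h-1\}$ block $q$. On block $0$, the $\beta_k$ sum to at most $1/(1-\delta_2)$, so $\rho_k\le1/(1-\delta_2)$ for $k\le h$. On block $q\ge1$, their sum lies between $(q+1)^{-\delta_2}$ and $q^{-\delta_2}$, and $(q+1)^{-\delta_1}/h\le\alpha_k\le1/h$. By \eqref{contr} and Lemma \ref{up}(ii),
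\[
\rho_{(q+1)h}\le\Big(1-\frac{(q+1)^{-\delta_1}}{48}\Big)\rho_{qh}+q^{-\delta_2},\qquad q\ge1 .
\]
Now $\sum_qq^{-\delta_1}=\infty$ and $q^{-\delta_2}=o(q^{-\delta_1})$. Hence there is a sequence $\varepsilon_q\to0$, depending only on $\delta_1$ and $\delta_2$, such that $\beta_k+6\rho_k\le\varepsilon_q$ on block $q$. For $K=Jh$, Lemma \ref{up}(i) bounds the error by
\[
\frac{1+\varepsilon_0/(1-\delta_2)+\sum_{q=1}^{J-1}\varepsilon_q\,q^{-\delta_2}}{2\sum_{q=1}^{J-1}(q+1)^{-\delta_2}} .
\]
This expression does not depend on $M$ and tends to zero as $J\to\infty$. Since $h=4M$, the proof is complete. \hfill$\Box$

\section{Conclusions}

The consensus step-size of \cite{YL} can accelerate distributed optimization even when messages are exact. For step-sizes in $[0,1]$ and a fixed accuracy, the largest gain over the best constant step-size is of order $N$. It is attained on undirected graphs driven by an irreversible chain. The joint dependence of the gain on $N$ and $\epsilon$ remains open, as does the case of step-sizes larger than one.

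\section*{Appendix: Proof of the Key Lemma}

{\bf Proof of Lemma \ref{key}:}
Let $z(0)=x$, $z(k+1)=W_kz(k)$ and $D=\|x\|^2-\|z(T)\|^2$. As in \cite{NOOT}, we sort the entries and charge the loss of energy to the gaps between them. That argument uses only the first crossing of each gap. Here all crossings must be counted, while the gaps themselves move.

{\it Step 1: Reduction to level crossings.}
For $a\in\R$, let $\chi^a(k)\in\{0,1\}^N$ be the indicator vector of $\{i:z_i(k)>a\}$, and let $\nu_a(k)$ be the size of this set. Define
\[
\kappa_k(a)=\sum_{i,j}[W_k]_{ij}\,\big|\chi_i^a(k+1)-\chi_j^a(k)\big|,\qquad\kappa(a)=\sum_{k=0}^{T-1}\kappa_k(a).
\]
Since $B_k$ is row stochastic and $B_k\le\Lambda W_k$, we have $\|\chi^a(k+1)-B_k\chi^a(k)\|_1\le\Lambda\kappa_k(a)$. The $B_k$ do not increase the $\ell_1$ norm, so telescoping gives
\[
\|\chi^a(T)-B\chi^a(0)\|_1\le\Lambda\kappa(a).
\]
The vector on the left has entries in $[-1,1]$, so its Euclidean norm is at most $\sqrt{\Lambda\kappa(a)}$. Its integral over $a\in\R$ is $Wx-Bx$. It therefore suffices to prove
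\begin{equation}\label{goal}
\int_\R\sqrt{\kappa(a)}\,da\le13\sqrt{ND}.
\end{equation}

{\it Step 2: Crossings and partial sums.}
Let $q_1(k)\ge\dots\ge q_N(k)$ be the sorted entries of $z(k)$. For $0\le r\le N$, put
\[
F_r(k)=\sum_{i\le r}\big(q_i(k)-q_i(k+1)\big),\qquad F_r=\sum_{k=0}^{T-1}F_r(k).
\]
Fix $k$. Permute the rows and the columns of $W_k$ to get a doubly stochastic matrix $[w_{ij}]$ that maps $q(k)$ to $q(k+1)$. Put
\[
\phi(r,s)=\min\{r,s\}-\sum_{i\le r,\ j\le s}w_{ij}\ge0 .
\]
We have $F_r(k)=\sum_j(1_{j\le r}-\sum_{i\le r}w_{ij})\,q_j(k)$, and the coefficients in this sum add up to zero. Also, $q_j(k)>a$ if and only if $j\le\nu_a(k)$. Hence
\begin{equation}\label{layer}
F_r(k)=\int_\R\phi(r,\nu_a(k))\,da\ge0 .
\end{equation}
With $r=\nu_a(k+1)$ and $s=\nu_a(k)$, the definition of $\kappa_k$ gives
\begin{equation}\label{split}
\kappa_k(a)=r+s-2\sum_{i\le r,\ j\le s}w_{ij}=|r-s|+2\phi(r,s).
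\end{equation}
Let $J$ be an interval such that $r_1\le\nu_a(k)\le r_2$ for all $a\in J$ and all $0\le k\le T$. By \eqref{layer}, the integral over $J$ of the term $2\phi$ in \eqref{split} is at most $2\sum_{r=r_1}^{r_2}F_r(k)$. The integral of the other term is at most
\[
\sum_{r=r_1+1}^{r_2}|q_r(k)-q_r(k+1)|=\sum_{r=r_1+1}^{r_2}|F_r(k)-F_{r-1}(k)|\le2\sum_{r=r_1}^{r_2}F_r(k),
\]
and it vanishes if $r_1=r_2$. Summing over $k$, we obtain
\begin{equation}\label{local}
\int_J\kappa\le4\sum_{r=r_1}^{r_2}F_r,\qquad\text{and}\qquad\int_J\kappa\le2F_{r_1}\ \text{ if }r_1=r_2 .
\end{equation}

{\it Step 3: An energy identity.}
Put $u_r=q_r(0)-q_r(T)=F_r-F_{r-1}$ and $\Gamma_r=q_r(T)-q_{r+1}(T)$. Since $F_0=F_N=0$, summation by parts gives
\[
D=\sum_{r=1}^Nu_r^2+2\sum_{r=1}^Nu_rq_r(T)=\sum_{r=1}^Nu_r^2+2\sum_{r=1}^{N-1}F_r\Gamma_r .
\]
All terms in the last expression are nonnegative. Therefore
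\begin{equation}\label{energy}
\sum_ru_r^2\le D,\qquad\int_\R F_{\nu_a(T)}\,da=\sum_{r=1}^{N-1}F_r\Gamma_r\le\frac D2 .
\end{equation}

{\it Step 4: The sorted entries move little.}
Let $\overline q_r$ and $\underline q_r$ be the maximum and the minimum of $q_r(k)$ over $0\le k\le T$, and put $o_r=\overline q_r-\underline q_r$. We claim that
\begin{equation}\label{range}
\sum_{r=1}^No_r^2\le4D .
\end{equation}
Run a Markov chain $i_T,i_{T-1},\dots,i_0$ backward in time, with $i_T$ uniform on $\{1,\dots,N\}$ and $\PP(i_k=j\mid i_{k+1}=i)=[W_k]_{ij}$. Each $i_k$ is uniform. The variables $Z_k=z_{i_k}(k)$ form a martingale as $k$ decreases, so
\[
\sum_{k=0}^{T-1}\E(Z_k-Z_{k+1})^2=\E Z_0^2-\E Z_T^2=D/N .
\]
We use a standard martingale maximal argument. The variables $R_k=\max_{t\ge k}Z_t-Z_k$ satisfy $R_T=0$ and $R_k=\max\{0,R_{k+1}+Z_{k+1}-Z_k\}$. Hence $\E R_k^2\le\E R_{k+1}^2+\E(Z_k-Z_{k+1})^2$. With $\overline Z=\max_kZ_k$, this gives $\E(\overline Z-Z_0)^2\le D/N$. The same holds for $\underline Z=\min_kZ_k$, and so $\E(\overline Z-\underline Z)^2\le4D/N$.

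Let $a<b$. The conditions $\underline q_r\le a$ and $\overline q_r>b$ hold together exactly when $\min_k\nu_a(k)<r\le\max_k\nu_b(k)$. Since $\nu_a(k)=N\PP(Z_k>a)$, we have $\max_k\nu_b(k)\le N\PP(\overline Z>b)$ and $\min_k\nu_a(k)\ge N\PP(\underline Z>a)$. It follows that
\[
\#\{r:\underline q_r\le a,\ \overline q_r>b\}\le N\,\PP(\underline Z\le a,\ \overline Z>b).
\]
Integrating over $a<b$ gives $\sum_ro_r^2\le N\E(\overline Z-\underline Z)^2$, which proves \eqref{range}.

{\it Step 5: Covering the line.}
If $D=0$, the martingale is constant, so $\kappa\equiv0$ and \eqref{goal} holds. Otherwise put $\ell=\sqrt{D/N}$ and divide $\R$ into the cells $[j\ell,(j+1)\ell)$, $j\in\mathbb Z$. For a cell $J$, let $\mathcal R_J$ be the set of ranks $r$ whose range $[\underline q_r,\overline q_r]$ meets $J$. Each $r$ belongs to at most $o_r/\ell+2$ of these sets. By \eqref{range},
\begin{equation}\label{count}
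\sum_J|\mathcal R_J|\le2\sqrt{ND}/\ell+2N=4N .
\end{equation}

Consider a cell with $\mathcal R_J\ne\emptyset$. Both endpoints of the ranges are nonincreasing in $r$. So $\mathcal R_J=\{r_1+1,\dots,r_2\}$, where the ranges of ranks $r\le r_1$ lie above $J$ and those of ranks $r>r_2$ lie below $J$. Thus $r_1\le\nu_a(k)\le r_2$ for all $a\in J$ and all $k$. For $r_1\le r\le r_2$ and $a\in J$, we then have $F_r\le F_{\nu_a(T)}+\sum_{s\in\mathcal R_J}|u_s|$. Integrating over $J$ gives
\[
\ell F_r\le U_J:=\int_JF_{\nu_a(T)}\,da+\ell\sum_{s\in\mathcal R_J}|u_s| .
\]
By \eqref{energy}, \eqref{range} and the Cauchy--Schwarz inequality,
\begin{equation}\label{budget}
\sum_JU_J\le\frac D2+\sum_s|u_s|(o_s+2\ell)\le\frac D2+2D+2D=\frac{9D}2 .
\end{equation}
Since $r_2-r_1+1\le2|\mathcal R_J|$, the first bound in \eqref{local} gives
\[
\Big(\int_J\sqrt\kappa\Big)^2\le\ell\int_J\kappa\le8\,|\mathcal R_J|\,U_J .
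\]
By \eqref{count} and \eqref{budget}, these cells contribute at most $(8\cdot4N\cdot9D/2)^{1/2}=12\sqrt{ND}$ to the integral in \eqref{goal}.

Every remaining point $a$ lies outside all the ranges. If $a>\overline q_1$ or $a<\underline q_N$, then $\kappa(a)=0$. Otherwise $a$ lies in a nonempty interval $J_r=(\overline q_{r+1},\underline q_r)$ with $1\le r<N$. This interval has length at most $\Gamma_r$, and $\nu_a(k)=r$ on it for all $k$. By the second bound in \eqref{local} and by \eqref{energy},
\[
\sum_r\int_{J_r}\sqrt\kappa\le\sum_{r=1}^{N-1}\sqrt{2F_r\Gamma_r}\le\sqrt{ND}.
\]
Adding the two contributions proves \eqref{goal}. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{NO} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 1, 2009.

\bibitem{LO} I. Lobel and A. Ozdaglar, ``Distributed subgradient methods for convex optimization over random networks,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 6, 2011.

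\bibitem{AT} A. Aghajan and B. Touri, ``Distributed optimization over dependent random networks,'' arXiv:2010.01956, 2020.

\bibitem{YL} P. Yi and L. Li, ``Distributed optimization over Markovian switching random network,'' arXiv:2002.09862, 2020.

\bibitem{SN} K. Srivastava and A. Nedi\'c, ``Distributed asynchronous constrained stochastic optimization,'' \emph{IEEE J. Sel. Topics Signal Process.}, vol. 5, no. 4, 2011.

\bibitem{RTM} H. Reisizadeh, B. Touri, and S. Mohajer, ``DIMIX: Diminishing mixing for sloppy agents,'' arXiv:2204.10974, 2022.

\bibitem{MMLM} O. Mangoubi, S. Mou, J. Liu, and A. S. Morse, ``Towards optimal convex combination rules for gossiping,'' in \emph{Proc. American Control Conference}, 2013.

\bibitem{Nat} F. Natterer, \emph{The Mathematics of Computerized Tomography}. Wiley, 1986.

\bibitem{PW} Y. Peres and P. Winkler, ``Can extra updates delay mixing?'' \emph{Commun. Math. Phys.}, vol. 323, 2013.

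\bibitem{Hol} A. E. Holroyd, ``Some circumstances where extra updates can delay mixing,'' arXiv:1101.4690, 2011.

\bibitem{AP} J. M. Altschuler and P. A. Parrilo, ``Stepsize hedging: An alternative mechanism for accelerating gradient descent,'' arXiv:2605.31386, 2026.

\bibitem{DNY} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, ``Accelerated consensus and decentralized optimization over slowly varying networks,'' arXiv:2609.33824, 2026.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 11, 2009.

\bibitem{TN} B. Touri and A. Nedi\'c, ``On backward product of stochastic matrices,'' arXiv:1102.0244, 2011.

\bibitem{Cha} B. Chazelle, ``A sharp bound on the $s$-energy and its applications to averaging systems,'' arXiv:1802.01207, 2018.

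\bibitem{Sen} P. Sen, ``Achieving the Han--Kobayashi inner bound for the quantum interference channel,'' in \emph{Proc. IEEE Int. Symp. Information Theory}, 2012.

\end{thebibliography}

\end{document}
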